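# Bounded Simplex-Structured Matrix Factorization: Identifiability from a Single Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short and self-contained proof of the identifiability theorem of Vu Thanh, Gillis and Lecron for bounded simplex-structured matrix factorization (BSSMF). Their proof invokes the uniqueness theorem for nonnegative matrix factorization (NMF) under the sufficiently scattered condition, which in turn rests on the duality of convex cones. We use neither. If $Q$ is the change of basis between two factorizations and $U$ is its orthogonal polar factor, then $(Q^\top+Q^{-1})(ee^\top-U)$ is entrywise nonnegative, while its trace is negative unless $Q=U$. The theorem follows at once. The same computation also proves the uniqueness theorems for NMF and for minimum-volume factorization.

## I. Introduction

A low-rank factorization $X=WH$ can be interpreted only if its factors are determined by the data. Without constraints they are not, since $(WQ,Q^{-1}H)$ is another factorization for every invertible $Q$. Nonnegative matrix factorization (NMF) restricts $Q$ by asking both factors to be nonnegative. Simplex-structured matrix factorization (SSMF) leaves $W$ free and asks $H$ to be column stochastic; see [1] for both models.

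Vu Thanh, Gillis and Lecron [2] added lower and upper bounds on $W$ to SSMF, in order to model data with a known range, such as ratings or pixel intensities. Let us recall their model. Throughout, inequalities are entrywise, $e$ is the all-ones vector, $J=ee^\top$, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (BSSMF).** Let $a\le b$ be vectors of $\mathbb R^m$. A BSSMF of size $r$ of $X\in\mathbb R^{m\times n}$ for the interval $[a,b]$ consists of $W\in\mathbb R^{m\times r}$ and $H\in\mathbb R^{r\times n}$ with
$$
X=WH,\qquad ae^\top\le W\le be^\top,\qquad H\ge0,\qquad e^\top H=e^\top .
$$

The main theorem of [2] (Theorem 3 there) says that a BSSMF is essentially unique when $H$ and the matrix of slacks in the bounds on $W$ both satisfy the sufficiently scattered condition (SSC).

*Outline and contribution of the paper.* Our contribution is a simpler proof of that theorem. Section II describes the existing proof and what we take from it. Section III gives the new proof, whose only ingredients are the inequality $s^2+t^2\ge2st$ and the polar decomposition of a square matrix. It then treats NMF and SSMF by the same argument.

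## II. Motivation of a new proof

*a) Reduction to NMF.* The proof in [2], which also appears in [3], stacks $X-ae^\top$ on top of $be^\top-X$. Each BSSMF of $X$ gives an NMF of the stacked matrix, to which the uniqueness theorem of Huang, Sidiropoulos and Swami [4] is applied; see also [1, Chapter 4]. The difficulty lies entirely in that theorem, so the argument to be simplified is the reduction together with the proof of [4].

*b) Dual cones.* The central task is to show that the change of basis $Q$ between two factorizations is orthogonal, up to scaling. The SSC involves a second-order cone $\mathcal C$ (Definition 3 below), and the established route has three stages.

1. Determine the dual cone $\mathcal C^*=\{y \mid e^\top y\ge\|y\|\}$.
2. Dualize the cone inclusions to obtain a norm inequality for each column of $Q$ and each row of $Q^{-1}$.
3. Combine these $2r$ inequalities, show that they are all tight, and deduce orthogonality from the case of equality.

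The proofs for minimum-volume models in [5], [6] also start from $\mathcal C^*$, and continue with Hadamard's inequality and its case of equality.

*c) What is new.* We keep two standard steps from [4], [5]: the change of basis at the start, and the passage from an orthogonal matrix to a permutation at the end. The slack matrix is from [2]. We replace the three stages above by the evaluation of one trace. No dual cone appears, no row or column norm is estimated, and the trace is explicitly minus a sum of squares.

The trace comes from testing both factors on the same $r$ points, the columns of $J-U$ with $U$ orthogonal. For $U=I$, these points give a known necessary condition for the SSC [1, p. 119], [7]. That every $U$ is allowed is Lemma 1 below, a primal form of the known geometry of $\mathcal C$. The step that we have not seen elsewhere is to take for $U$ the polar factor of $Q$.

## III. Identifiability

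Let us first fix the meaning of uniqueness.

**Definition 2 (Essential uniqueness).** A factorization $X=WH$ in a given model is essentially unique if every factorization $X=W'H'$ of the same size in that model has the form $W'=W\Pi D$, $H'=(\Pi D)^{-1}H$, with $\Pi$ a permutation matrix and $D$ an invertible diagonal matrix.

### A. Sufficiently scattered condition (SSC)

We write $\operatorname{cone}(H)=\{Hy\mid y\ge0\}$, and use the same version of the SSC as [2].

**Definition 3 (SSC).** A matrix $H\in\mathbb R^{r\times n}_+$ is sufficiently scattered when it has the following two properties.

- **[SSC1]** $\operatorname{cone}(H)$ contains $\mathcal C=\{x\in\mathbb R^r_+\mid e^\top x\ge\sqrt{r-1}\,\|x\|\}$.
- **[SSC2]** Every orthogonal matrix $Q$ with $\operatorname{cone}(H)\subseteq\operatorname{cone}(Q)$ is a permutation matrix.

We need only one fact about $\mathcal C$.

**Lemma 1.** *The cone $\mathcal C$ contains the closed unit ball centered at $e$. In particular, it contains the columns of $J-U$ for every orthogonal $U\in\mathbb R^{r\times r}$.*

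*Proof.* Let $\|x-e\|\le1$. Then $x\ge0$, and expanding $\|x-e\|^2\le 1$ gives
$$
2e^\top x\;\ge\;\|x\|^2+(r-1)\;\ge\;2\sqrt{r-1}\,\|x\|. \qquad\blacksquare
$$

### B. Bounded simplex-structured matrix factorization (BSSMF)

We can now state and prove the theorem.

**Theorem 1 ([2, Theorem 3]).** *Let $(W,H)$ be a BSSMF of $X$ of size $r=\operatorname{rank}(X)$ for the interval $[a,b]$, and let*
$$
G=\begin{pmatrix}W-ae^\top\\ be^\top-W\end{pmatrix}\in\mathbb R^{2m\times r}_+ .
$$
*If $G^\top$ and $H$ are sufficiently scattered, then $(W,H)$ is essentially unique. More precisely, every BSSMF of $X$ of size $r$ for $[a,b]$ equals $(W\Pi,\Pi^\top H)$ for a permutation matrix $\Pi$.*

*Proof.* Let $(W',H')$ be such a BSSMF.

*Step 1: change of basis.* Since $\operatorname{rank}(X)=r$, all four factors have rank $r$, and the columns of $W$ and of $W'$ are two bases of the column space of $X$. Hence $W'=WQ$ and $H=QH'$ for an invertible $Q$. We have $e^\top QH'=e^\top H=e^\top H'$, and the rows of $H'$ are independent, so $e^\top Q=e^\top=e^\top Q^{-1}$. The constraints on $(W',H')$ then give
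$$
GQ=\begin{pmatrix}W'-ae^\top\\ be^\top-W'\end{pmatrix}\ge0,\qquad Q^{-1}H=H'\ge0. \tag{1}
$$

*Step 2: the trace.* Take the polar decomposition $Q=US$, in which $S=(Q^\top Q)^{1/2}$ is symmetric with eigenvalues $\sigma_1,\dots,\sigma_r>0$ and $U=QS^{-1}$ is orthogonal. By Lemma 1 and SSC1, there are matrices $Y,Z\ge0$ with $J-U=G^\top Y=HZ$. By (1),
$$
(Q^\top+Q^{-1})(J-U)=(GQ)^\top Y+(Q^{-1}H)Z\;\ge\;0 .
$$
The columns of $Q$ and of $Q^{-1}$ sum to one, so $\operatorname{tr}(Q^\top J)=\operatorname{tr}(Q^{-1}J)=r$. Also, $Q^\top U=S$ and $Q^{-1}U=S^{-1}$. Taking the trace therefore yields
$$
0\;\le\;2r-\operatorname{tr}(S+S^{-1})\;=\;-\sum_{k=1}^r\frac{(\sigma_k-1)^2}{\sigma_k}. \tag{2}
$$
Thus $S=I$, and $Q=U$ is orthogonal.

*Step 3: conclusion.* Since $H=QH'$ with $H'\ge0$, we have $\operatorname{cone}(H)\subseteq\operatorname{cone}(Q)$. By SSC2, $Q$ is a permutation matrix. $\blacksquare$

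The rest of the paper records by-products of this proof and is not needed for Theorem 1.

*a) Scaling ambiguity.* The proof produces a permutation directly, whereas [2] removes the scaling with a separate lemma.

*b) Geometric interpretation.* A feasible change of basis must be such that $Q^\top$ and $Q^{-1}$ both map $\mathcal C$ into the nonnegative orthant. When $e^\top Q=e^\top$ and $Q$ is not orthogonal, the trace in (2) is negative and shows where this fails. For some $k$, one of the two maps sends the point $e-U(:,k)\in\mathcal C$ to a vector whose $k$th entry is negative.

**Remark 1 (SSC2 for one factor suffices).** We did not use SSC2 for $G^\top$. One may instead assume it for $G^\top$ and not for $H$: once $Q$ is orthogonal, $G^\top=Q(GQ)^\top$ gives $\operatorname{cone}(G^\top)\subseteq\operatorname{cone}(Q)$.

**Remark 2 (What if $\operatorname{rank}(X)<r$?).** The rank assumption served only to obtain $Q$, and it can be dropped. By Lemma 1, $\operatorname{cone}(G^\top)$ and $\operatorname{cone}(H)$ contain a ball, so $G$ and $H$ have rank $r$. Let $G'$ be the slack matrix of $W'$. Then
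$$
GH=\begin{pmatrix}X-ae^\top\\ be^\top-X\end{pmatrix}=G'H'
$$
has rank $r$. Hence $H'$ has rank $r$ and $H=QH'$ for an invertible $Q$. Now $W'H'=WQH'$ gives $W'=WQ$, and the proof continues unchanged. This case occurs when the mean column of $X$ is subtracted from the data, from the columns of $W$ and from the bounds. Doing so leaves $G$ and $H$ unchanged but makes $\operatorname{rank}(X)<r$.

### C. Nonnegative matrix factorization (NMF)

The theorem on which [2] relies follows from the same trace.

**Theorem 2 ([4]; see also [1, Chapter 4]).** *Let $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$, with $W^\top$ and $H$ sufficiently scattered. Then the NMF $X=WH$ is essentially unique.*

*Proof.* By Lemma 1, $W$ and $H$ have rank $r$, and so does $X$. Any NMF of size $r$ is therefore $(WQ,Q^{-1}H)$ with $Q$ invertible. Let $q$ be a column of $Q$. Since $Wq\ge0$, the nonzero linear form $x\mapsto q^\top x$ is nonnegative on $\operatorname{cone}(W^\top)$, and hence positive at the interior point $e$. After a positive scaling of the columns of $Q$, we may thus assume $e^\top Q=e^\top$. Steps 2 and 3 now apply with $W$ in place of $G$. $\blacksquare$

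### D. Simplex-structured matrix factorization (SSMF)

When $W$ is unconstrained, only the $Q^{-1}$ half of the trace is available. It gives the minimum-volume theorem.

**Theorem 3 ([5], [8]).** *Let $X=WH$, where $W\in\mathbb R^{m\times r}$ has rank $r$ and $H$ is column stochastic and sufficiently scattered. If $X=W'H'$ with $H'\in\mathbb R^{r\times n}$ column stochastic, then $\det(W'^\top W')\ge\det(W^\top W)$. Equality holds only if $(W',H')=(W\Pi,\Pi^\top H)$ for a permutation matrix $\Pi$.*

*Proof.* By Lemma 1, $H$ has rank $r$, and so does $X$. As in Step 1, $W'=WQ$, $Q^{-1}H=H'\ge0$ and $e^\top Q^{-1}=e^\top$. With the notation of Step 2,
$$
0\le\operatorname{tr}\big(Q^{-1}(J-U)\big)=r-\sum_{k=1}^r\sigma_k^{-1}.
$$
The arithmetic-geometric mean inequality gives $\prod_k\sigma_k\ge1$, with equality only if $S=I$. Since $\det(W'^\top W')=\det(W^\top W)\prod_k\sigma_k^2$, the inequality follows. In the case of equality, $Q$ is orthogonal and Step 3 applies. $\blacksquare$

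## IV. Conclusion

In this paper, we proved the identifiability theorem for BSSMF without the uniqueness theorem for NMF and without conic duality. SSC1 places the unit ball around $e$ in the cones of both factors. The polar factor of the change of basis selects $r$ points of this ball, and one trace then forces the change of basis to be orthogonal. The proof also shows that the rank assumption and one of the two SSC2 assumptions can be omitted.

Since the right-hand side of (2) measures how far $Q$ is from being orthogonal, a question for further work is whether the same test points simplify robustness analyses in the presence of noise, such as that of [9].
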